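# The Limit Matrices of Generalized Quasi-Newton Algorithms with Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized quasi-Newton algorithms of Zhu and Wen contain two weights whose sum $\rho$ need not be 1. We determine what their matrices converge to when $\rho\ne1$. The objective is $C^4$ and strongly convex, and the Broyden parameter lies in $[0,1)$. The Wolfe search tries the unit step first, has constants that eventually admit it, and takes its steps from a countable set. On every infinite run the iterates converge only linearly, with ratio $r=|1-1/\rho|$, the steps line up with one direction, and the matrices converge geometrically. Nevertheless, if the objective is analytic, then for almost every initial point and matrix the rescaled limit approximates the inverse Hessian in all directions with relative error less than $r$. For no objective can $r$ be lowered. For nonquadratic analytic objectives we find exactly which sets of limits are reached with positive measure, and for quadratics we list all exceptional starts.

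**Keywords:** unconstrained optimization; generalized quasi-Newton algorithm; Broyden class; convergence of matrices; linear convergence

## 1 Introduction

A quasi-Newton method returns a matrix together with a minimizer, and this matrix is often reused as an estimate of the inverse Hessian. It is therefore useful to know how accurate it is.

Consider the problem

$$\min f(x),\quad x\in R^n,\quad n\ge2. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $\delta_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Zhu and Wen [1] require the Hessian approximation $B_{k+1}=H_{k+1}^{-1}$ to satisfy

$$\delta_k^TB_{k+1}\delta_k=Q_k:=\theta_1\delta_k^Ty_k+2\theta_2R_k+\theta_3\gamma_k, \tag{1.2}$$

where $R_k=f_{k+1}-f_k-g_k^T\delta_k$, $\gamma_k=3\delta_k^Ty_k-6R_k$ and $\theta_1,\theta_2,\theta_3\ge0$. They allow the sum

$$\rho=\theta_1+\theta_2$$

to be any positive number, and two of their three experiments use $\rho=1.4$. Near the minimizer $x_*$, equation (1.2) steers $B_k$ towards $\rho G_*$, where $G_*$ is the Hessian at $x_*$. The relative error of the matrix is thus

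$$E_k=\rho\,G_*^{1/2}H_kG_*^{1/2}-I. \tag{1.3}$$

We ask which limits $E_k$ can have when $\rho\ne1$.

A scale factor in the secant equation goes back to Huang [2]. With exact searches on a quadratic it is harmless, since $n$ steps give the error zero. For $\rho=1$, Dennis and Moré [3] observed that superlinear convergence does not require the matrices to approach the Hessian. Ge and Powell [4] proved that the DFP and BFGS matrices converge along convergent runs with unit steps, and identified the limit for quadratics. Stoer [5] extended the convergence result to the restricted Broyden class and to asymptotically exact searches. Boggs and Tolle [6] studied the limits under conditions on the sequence of steps. Accuracy of the whole matrix is usually obtained by assuming uniformly independent steps [7] or by choosing special update directions [8].

When $\rho\ne1$, the local theory of Dennis and Walker [9] leads one to expect linear convergence, which is outside the setting of [4, 5]. Mannel [10] proved convergence of the matrices in another linear regime, that of Broyden's method at certain singular roots. We know of no earlier description of the limits in the present regime.

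Put

$$\kappa=1-1/\rho,\qquad r=|\kappa|,\qquad \mathcal K=\{E=E^T:\ \operatorname{rank}E=n-1,\ \|E\|<r\}. \tag{1.4}$$

The set $\mathcal K$ is a smooth hypersurface. Our results hold under Assumption H of Section 3: $f$ is $C^4$ and strongly convex, the Broyden parameter is in $[0,1)$, $\rho\neq1$ lies in the range where the Wolfe search admits unit steps, and the step lengths come from a countable set.

* On every infinite run, $\kappa^{-k}(x_k-x_*)$ converges to a nonzero vector and $E_k$ converges geometrically to a singular matrix $E_\infty$ (Theorem 3.5). In particular, the superlinear convergence stated in [1, Theorem 3.9] fails for these weights.
* If $\nabla^4f\ne0$ almost everywhere, a Borel set of limits is reached from a non-null set of pairs $(x_1,B_1)$ exactly when it meets $\mathcal K$ in positive surface measure (Theorem 3.6). So $E_\infty\in\mathcal K$ almost always, and nothing more holds almost always.
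* If $f$ is quadratic, $\|E_\infty\|<r$ holds unless the start satisfies an explicit orthogonality condition (Theorem 3.7).

The steps become parallel, so the late secant pairs appear to describe only one direction. Yet the rate of convergence of the iterates almost always bounds the error of the matrix in every direction. The bound does not depend on the dimension, the condition number or the initial error.

Section 2 recalls the algorithms and rewrites the update in terms of $E_k$. Section 3 proves the three theorems. Section 4 gives examples, including one with a large Broyden parameter in which the matrices rotate forever.

Below, $\|\cdot\|$ is the Euclidean or spectral norm and $G(x)=\nabla^2f(x)$. The letter $C$ denotes constants independent of $k$, and $\asymp$ means equality up to positive constant factors. A null set is a set of Lebesgue measure zero, in local coordinates if it lies in a manifold. When the index $k$ is dropped, the index $k+1$ is written as $+$.

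## 2 The Generalized Quasi-Newton Algorithms and Their Error Matrices

The update of [1], with a constant Broyden parameter $\Phi\ge0$, is

$$B_+=B-\frac{B\delta\delta^TB}{\delta^TB\delta}+\frac{Q\,yy^T}{(y^T\delta)^2}+\Phi VV^T,\qquad V=(\delta^TB\delta)^{1/2}\Big(\frac{y}{y^T\delta}-\frac{B\delta}{\delta^TB\delta}\Big). \tag{2.1}$$

It is used in the following algorithm (**I**).

Step 0: Take $x_1$, a symmetric positive-definite $B_1$ and $\varepsilon>0$. Set $k=1$.

Step 1: Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

Step 2: Put $x_{k+1}=x_k+\lambda_kd_k$, where $\lambda_k>0$ satisfies

$$f_{k+1}\le f_k+\alpha\lambda_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\beta g_k^Td_k,$$

and $\lambda_k=1$ whenever this value qualifies.

Step 3: Compute $Q_k$ from (1.2). If $Q_k<\varepsilon\|\delta_k\|^2$, recompute it without the term $\theta_3\gamma_k$.

Step 4: Apply (2.1), increase $k$ by one and return to Step 1.

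If a run stops, $E_\infty$ denotes its last error matrix.

By an affine change of variables we take $x_*=0$ and $G_*=I$ in all proofs. The test in Step 3 keeps the original norm. Put

$$A=B/\rho,\qquad Y=\frac{Q}{\rho\,\delta^Ty}\,y,\qquad u=\frac{\delta}{\|\delta\|},\qquad P=I-uu^T,\qquad q=u^TAu.$$

Then $E=A^{-1}-I$, and $A_+$ is the ordinary Broyden update of $A$ with the pair $(\delta,Y)$. In particular $A_+\delta=Y$, and $A_+$ is positive-definite when $Q>0$. Taylor's formula gives

$$Q=\int_0^1\big[\theta_1+2\theta_2(1-t)+\theta_3(6t-3)\big]\,\delta^TG(x+t\delta)\delta\,dt. \tag{2.2}$$

The bracket has integral $\rho$, with or without its last term.

For a quadratic we have $Y=\delta$, and the update becomes

$$A_+=uu^T+PAP-\frac{1-\Phi}{q}(PAu)(PAu)^T. \tag{2.3}$$

For $\Phi=0$ its inverse is $uu^T+PA^{-1}P$. For general $\Phi$ the Sherman–Morrison formula then gives $E_+=U(E,u)$, where

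$$U(E,u)=PEP-\chi\,(PEu)(PEu)^T,\qquad \chi=\frac{\Phi q}{1+\Phi(q\,u^TA^{-1}u-1)}\in[0,\Phi q]. \tag{2.4}$$

We shall use the following property, due to Fletcher [11].

**(F)** If $0\le\Phi\le1$, the $i$th largest eigenvalue of $U(E,u)$ lies between $0$ and the $i$th largest eigenvalue of $E$.

Indeed, (2.3) and (2.4) give $A_+\preceq A$ and $A_+^{-1}\preceq A^{-1}$ as quadratic forms on $u^\perp$. This subspace contains all eigenvectors of $A_+$ with eigenvalue different from 1, so (F) follows from the min–max principle.

## 3 The Convergence Analysis

**Assumption H**

1) $f\in C^4(R^n)$ and $G(x)\succeq mI$ for all $x$, where $m>0$. Also $0<\varepsilon<\rho m$.

2) $0\le\Phi<1$, $0<\alpha<1/2$ and $\alpha<\beta<1$.

3) $\kappa\ne0$ and $2\alpha-1<\kappa<\beta$. In particular $0<r<1$.

4) All step lengths belong to a fixed countable set, as they do for a search by doubling and bisection.

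Assumption H is in force throughout this section. Part 4) is used only in Lemma 3.3 and Theorem 3.6(2). We begin with four lemmas.

**Lemma 3.1** Let $A$ range over a compact set of positive-definite matrices, and let $x\ne0$ be sufficiently small.

1) If $q$ is sufficiently close to 1, the step $\lambda=1$ is accepted.

2) If $\lambda=1$, then $Q$ is not recomputed in Step 3, $\|\delta\|\asymp\|x\|$, and

$$\delta=-\rho^{-1}(x+Ex)+O(\|x\|^2),\qquad x_+=\kappa x-\rho^{-1}Ex+O(\|x\|^2), \tag{3.1}$$

$$E_+=U(E,u)+O(\|x\|), \tag{3.2}$$

$$E_+x_+=-E_+Ex+O(\|x\|^2). \tag{3.3}$$

The remainders vanish when $f$ is quadratic.

Proof: We have $-g^Td=\rho q\|d\|^2$ and $\|d\|\asymp\|x\|$. As $x\to0$ and $q\to1$, Taylor's formula gives

$$\frac{f(x+d)-f(x)}{g^Td}\to\frac{1+\kappa}2>\alpha,\qquad \frac{g(x+d)^Td}{g^Td}\to\kappa<\beta .$$

This proves 1).

By (2.2) and $\varepsilon<\rho m$, the value $Q$ is not recomputed. Relation (3.1) follows from $g=x+O(\|x\|^2)$. By (2.2), $Y=\delta+O(\|x\|\|\delta\|)$. The update is smooth and homogeneous of degree zero in $(\delta,Y)$, so (3.2) follows. Since $U(E,u)u=0$, we get $E_+\delta=O(\|x\|^2)$. By (3.1), $x_++Ex=(1-\rho)\delta+O(\|x\|^2)$. Multiplying this by $E_+$ gives (3.3). ∎

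Relation (3.3) is the source of the bound $r$. At each step $Ex$ is multiplied approximately by $-E$, while $x$ is multiplied approximately by $\kappa$. The next lemma implies that $Ex=o(\|x\|)$. Its proof adapts the arguments of Byrd, Nocedal and Yuan [12] and of Byrd and Nocedal [13].

**Lemma 3.2** On every infinite run, $A_k$ and $A_k^{-1}$ are bounded, $\sum\|x_k\|<\infty$, $\sum\|E_ku_k\|^2<\infty$, and $\lambda_k=1$ for all large $k$.

Proof: Let $\omega$ be the angle between $\delta$ and $-g$, and put $T=\tan\omega$. Let $\zeta$ be the tangent of the angle between $\delta$ and $y$, and put $\bar q=Y^T\delta/\|\delta\|^2$. The iterates stay in a compact level set, so $\zeta$, $\bar q$ and $1/\bar q$ are bounded. The Wolfe conditions give the standard estimate [12]

$$f_{k+1}-f_*\le(1-c\cos^2\omega_k)(f_k-f_*),\qquad c>0. \tag{3.4}$$

In the update of $A$ we have $\|A\delta\|^2/\delta^TA\delta=q(1+T^2)$ and $\|V\|^2\le q(T+\zeta)^2$. Hence

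$$\operatorname{tr}A_+\le\operatorname{tr}A+\bar q(1+\zeta^2)-qW,\qquad W=1+\tfrac{1-\Phi}2T^2-C\zeta^2 .$$

Also $\det A_+\ge(\bar q/q)\det A$. Put $\Psi(A)=\operatorname{tr}A-\ln\det A>0$ and $\varphi(t)=t-1-\ln t\ge0$. Whenever $W>0$, we obtain

$$\Psi(A_+)\le\Psi(A)+\varphi(\bar q)+\bar q\zeta^2-\ln W-\varphi(qW). \tag{3.5}$$

If $\cos\omega_k\to0$, then $W_k\to\infty$, and (3.5) makes $\Psi(A_k)$ negative for large $k$. This is impossible, so (3.4) gives $x_k\to0$.

Since $f$ decreases, $\|x_{k+1}\|\le C\|x_k\|$. Thus $\bar q_k-1$ and $\zeta_k$ are $O(\|x_k\|)$, and for large $k$

$$\Psi(A_{k+1})\le\Psi(A_k)+C\|x_k\|-\ln\big(1+\tfrac{1-\Phi}2T_k^2\big)-\varphi(q_kW_k). \tag{3.6}$$

Summation shows that only $o(k)$ of the indices $j\le k$ have $T_j>1$. By (3.4), $x_k\to0$ geometrically.

Summing (3.6) again shows that $\Psi(A_k)$ is bounded, so $A_k$ and $A_k^{-1}$ are bounded. It also gives $\sum T_k^2<\infty$ and $\sum(q_kW_k-1)^2<\infty$, whence $\sum(q_k-1)^2<\infty$. Finally,

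$$\|Eu\|^2\le C\|(A-I)u\|^2=C\big[(q-1)^2+q^2T^2\big].$$

The last assertion follows from Lemma 3.1(1). ∎

**Lemma 3.3** Suppose that $\nabla^4f(x)\ne0$ for almost every $x$. If $Z$ is a null set of pairs $(x,A)$, then the initial pairs whose runs ever visit $Z$ form a null set.

Proof: There are countably many step lengths and two formulas for $Q$, one of which amounts to setting $\theta_3=0$. Fix one of each. It suffices to show that the $C^1$ map $(x,A)\mapsto(x_+,A_+)$ has an invertible derivative almost everywhere on the open set where $x\neq0$ and $Q>0$. Preimages of null sets are then null, and we can take the union over all finite compositions.

Since $A\delta=-(\lambda/\rho)g(x)$, both $Y$ and $A_+-A$ are functions of $(x,x_+)$ alone. Let $J=\partial Y/\partial x$, with $x_+$ held fixed. If $(dx,dA)$ is in the kernel of the derivative, then differentiating $A_+\delta=Y$ gives $(A_++J)\,dx=0$. If $dx=0$, then also $dA=0$. So we must show that $\det(A_++J)\ne0$ almost everywhere.

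The map $(x,A)\mapsto(x,x_+)$ is a submersion. Each fibre is an open subset of a translate of $\{N=N^T:N\delta=0\}$, and $\det(A_++J)$ is a polynomial on it. Along the line $N=\xi P$, the coefficient of $\xi^{n-1}$ is $u^T(A_++J)u$. Differentiating $\rho\,\delta^TY=Q$ with respect to $x$ shows that

$$\rho\,\delta^T(A_++J)\delta=\Lambda:=2Q+\delta^T\nabla_xQ .$$

By Fubini's theorem it remains to show that $\Lambda(x,x_+)\ne0$ almost everywhere.

Restrict $f$ to a line and call the restriction $h$. Let $s,t$ be the coordinates of $x,x_+$ on this line, and put $\ell=t-s$. Then

$$Q=c_1\ell\,[h'(t)-h'(s)]+c_2[h(t)-h(s)-\ell h'(s)],\qquad \Lambda=2Q+\ell\,\partial_sQ,$$

where $c_1=\theta_1+3\theta_3$ and $c_2=2\theta_2-6\theta_3$. Direct differentiation gives

$$\partial_t^2\Lambda=c_1\ell h'''(t)+2(c_1+c_2)[h''(t)-h''(s)],$$

$$\partial_s\partial_t^2\Lambda=-c_1h'''(t)-2(c_1+c_2)h'''(s).$$

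The numbers $c_1$ and $c_1+c_2$ have sum $2\rho$, so they are not both zero.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Apply this in turn to $\Lambda$, $\partial_t\Lambda$, $\partial_t^2\Lambda$ and $\partial_s\partial_t^2\Lambda$. It follows that $h''''(s)h''''(t)=0$ at almost every zero of $\Lambda$. Integrating over all lines, we get

$$\nabla^4f(x)[\delta]^4\cdot\nabla^4f(x_+)[\delta]^4=0$$

at almost every zero $(x,x_+)$ of $\Lambda$. By hypothesis this equation holds only on a null set. ∎

The next lemma uses the cone technique of invariant manifold theory [14]. We include a proof because part 1) must allow eigenvalues of modulus exactly 1.

**Lemma 3.4** Let $\mathcal T(a,w)=(a+F(a,w),M(a,w))$ be a $C^2$ map near the origin of $R^p\times R^l$, with $F(a,0)=0$ and $M(a,0)=0$ for all $a$. Put $L=\partial_wM(0,0)$, and write $(a_k,w_k)$, $k\ge0$, for an orbit.

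1) Let $L$ have spectral radius at least 1, and let $0<\vartheta<1$. For small $\epsilon>0$, the points whose orbits satisfy $\|a_k\|\le\epsilon$ and $\|w_k\|\le\epsilon\vartheta^k$ for all $k$ form a null set.

2) Let $L$ have spectral radius less than 1. Then the orbit of each $(a,w)$ in some neighbourhood of the origin stays in the domain of $\mathcal T$ and converges to a point $(\pi(a,w),0)$. For a Borel set $S\subset R^p$, the set $\pi^{-1}(S)$ is null if $S$ is null. It has positive measure if $S$ has positive measure in every neighbourhood of 0.

Proof: Near the origin, $\|\partial_aF\|+\|\partial_aM\|\le C\|w\|$. We write $\Delta$ for the difference of two orbits.

1) Split $R^l=X^s\oplus X^u$ according to the eigenvalues of $L$ of modulus $<1$ and $\ge1$. Choose $\vartheta<\nu_1<\nu_2<1$ and a norm for which $\|Lw\|\le\nu_1\|w\|$ on $X^s$ and $\|Lw\|\ge\nu_2\|w\|$ on $X^u$.

Take two orbits of the stated kind with $\Delta a_0=0$ and $\Delta w_0\in X^u$. Put $e_k=\sqrt\epsilon\,\vartheta^k\|\Delta a_k\|$. For small $\epsilon$, the mean value theorem gives

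$$\|\Delta w_{k+1}-L\Delta w_k\|\le C\sqrt\epsilon\,(\|\Delta w_k\|+e_k),\qquad e_{k+1}\le\nu_1e_k+C\sqrt\epsilon\,\|\Delta w_k\|.$$

If $\epsilon$ is small enough, induction gives

$$\|\Delta w_k^u\|\ge\max(\|\Delta w_k^s\|,e_k),\qquad \|\Delta w_{k+1}^u\|\ge\nu_1\|\Delta w_k^u\|.$$

Since $\Delta w_k=O(\vartheta^k)$, this forces $\Delta w_0=0$. Thus the set in question, which is closed, meets each translate of $\{0\}\times X^u$ at most once. As $X^u\ne\{0\}$, the set is null.

2) Choose a norm and $\epsilon_0>0$ such that $\|\partial_wM\|\le\nu<1$ for $\|a\|,\|w\|\le3\epsilon_0$. Let $\|a_0\|\le2\epsilon_0$ and $\|w_0\|\le\epsilon$, with $\epsilon$ much smaller than $\epsilon_0$. Then $\|w_k\|\le\epsilon\nu^k$ and $\|a_{k+1}-a_k\|\le C\epsilon\nu^k$. So $\pi$ exists and is continuous.

Take two such orbits with the same $w_0$. As long as $\|\Delta a_j\|\le2\|\Delta a_0\|$ for $j\le k$, the inequality $\|\Delta w_{j+1}\|\le\nu\|\Delta w_j\|+C\epsilon\nu^j\|\Delta a_j\|$ gives

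$$\|\Delta w_k\|+\|\Delta a_{k+1}-\Delta a_k\|\le C\epsilon(k+1)\nu^k\|\Delta a_0\|.$$

For small $\epsilon$ the right sides sum to at most $\|\Delta a_0\|/2$, so the estimate holds for all $k$. Hence $a\mapsto\pi(a,w_0)-a$ has Lipschitz constant at most $1/2$ and norm at most $\epsilon_0/2$.

Therefore $\pi(\cdot,w_0)$ is bi-Lipschitz. By the contraction principle, its image contains the ball of radius $\epsilon_0$ about 0. Both assertions now follow from Fubini's theorem. ∎

We now turn to the main results. The delicate case in the first one is a limiting eigenvalue of modulus exactly $r$.

**Theorem 3.5** If Assumption H holds, then for every infinite run of (**I**) there are $\bar x\ne0$, a symmetric matrix $E_\infty\succ-I$ and $\vartheta\in(0,1)$ such that

$$x_k-x_*=\kappa^k\big(\bar x+O(\vartheta^k)\big),\qquad E_k=E_\infty+O(\vartheta^k),\qquad E_\infty G_*^{1/2}\bar x=0 .$$

Proof: Throughout, $k$ is large, so Lemma 3.1(2) applies. Put

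$$z_k=E_kx_k/\|x_k\|,\qquad b_k=\|z_k\|,\qquad \sigma_k=b_{k-1}^2+b_k^2+\|x_k\|.$$

Our aim is to prove that $b_k$ decays geometrically.

*The size of $x_k$.* By (3.1), $E\delta=-\rho^{-1}A^{-1}Ex+O(\|x\|^2)$. Therefore

$$b_k\le C(\|E_ku_k\|+\|x_k\|),\qquad \|E_ku_k\|\le C(b_k+\|x_k\|). \tag{3.7}$$

Lemma 3.2 gives $\sum\sigma_k<\infty$. Then (3.1) gives $\|x_{k+1}\|/\|x_k\|\to r$, and (3.2) gives

$$\|E_{k+1}-E_k\|\le C(b_k+\|x_k\|). \tag{3.8}$$

Applying (3.3) twice, we find $x_+^TE_+x_+=(Ex)^TE_+(Ex)+O(\|x\|^3)$. Thus $x_k^Tz_k/\|x_k\|=O(\sigma_k)$. With (3.1) this yields

$$u_k^Tz_k=O(\sigma_k),\qquad \|x_{k+1}\|/\|x_k\|=r+O(\sigma_k). \tag{3.9}$$

In particular $\|x_k\|\asymp r^k$. Relation (3.3) now reads

$$z_{k+1}=-\frac{1+O(\sigma_k)}{r}\,E_{k+1}z_k+O(\|x_k\|). \tag{3.10}$$

*The spectral projectors.* Let $\mu_{i,k}$ be the ordered eigenvalues of $E_k$. By (F) and (3.2), their positive and negative parts increase by at most $C\|x_k\|$ in one step. So $\mu_{i,k}$ has a limit $\mu_i$, and

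$$|\mu_{i,k}|\ge|\mu_i|-C\sum_{j\ge k}\|x_j\|\ge|\mu_i|-C\|x_k\|.$$

Choose $\nu\in(r,1)$ so that no $|\mu_i|$ lies in $[\nu^2r,r)$. Let $\Pi_k$ be the orthogonal spectral projector of $E_k$ for the eigenvalues of modulus greater than $\nu r$. It may be zero. These eigenvalues have modulus at least $r-C\|x_k\|$, and the others have modulus less than $\nu^2r$. By (3.7) and (3.8),

$$\|\Pi_ku_k\|\le C(b_k+\|x_k\|),\qquad \|\Pi_{k+1}-\Pi_k\|\to0. \tag{3.11}$$

We need the finer relation

$$\Pi_{k+1}=P_k\Pi_kP_k+O(\sigma_k). \tag{3.12}$$

To prove it, take a fixed contour consisting of two circles that pass through $\nu r$ and $-\nu r$, enclose the selected eigenvalues, and do not enclose 0. For $\xi$ on this contour, the Schur complement formula gives, on $u^\perp$,

$$P(\xi-E)^{-1}P=\Big(\xi-PEP-\frac{(PEu)(PEu)^T}{\xi-u^TEu}\Big)^{-1}.$$

The fraction is $O(\sigma_k)$ by (3.7). Also $E_+=PEP+O(\sigma_k)$ by (2.4) and (3.2). Hence, on the whole space,

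$$(\xi-E_+)^{-1}=P(\xi-E)^{-1}P+uu^T/\xi+O(\sigma_k).$$

Integration along the contour gives (3.12).

*The decay of $b_k$.* Put $c_k=\|\Pi_kz_k\|$ and $e_k=\|(I-\Pi_k)z_k\|+\nu^k$. By (3.9), (3.11) and (3.12),

$$\Pi_{k+1}z_k=P_k\Pi_kz_k+O(\sigma_kb_k+\|x_k\|).$$

Moreover, $\|P_k\Pi_kz_k\|^2\ge(1-\|\Pi_ku_k\|^2)c_k^2\ge(1-C\sigma_k)c_k^2$. Now (3.10) gives

$$c_{k+1}\ge(1-C\sigma_k)\|\Pi_{k+1}z_k\|-C\|x_k\|\ge c_k-C\sigma_kb_k-C\|x_k\|. \tag{3.13}$$

We have $b_k\le c_k+e_k$ and $\|x_k\|\le C(r/\nu)^ke_k$. Using (3.10) and (3.11) for the other component, we obtain

$$c_{k+1}\ge c_k-\sigma_k'(c_k+e_k),\qquad e_{k+1}\le\nu e_k+o(1)(c_k+e_k),$$

where $\sigma_k'\ge0$ and $\sum\sigma_k'<\infty$.

Suppose that $c_k\ge e_k$ for some sufficiently large $k$. Induction then gives $c_j\ge e_j>0$ and $c_{j+1}\ge(1-2\sigma_j')c_j$ for all $j\ge k$. This contradicts $b_j\to0$. Hence $c_k<e_k$ for all large $k$, and $e_{k+1}\le(\nu+o(1))e_k$. So $b_k$ decays geometrically.

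By (3.1) and (3.8), the increments of $\kappa^{-k}x_k$ and of $E_k$ are $O(b_k+\|x_k\|)$. Both sequences therefore converge geometrically. The limit $\bar x$ is nonzero because $\|x_k\|\asymp r^k$, and $E_\infty\bar x=0$ because $b_k\to0$. Lemma 3.2 gives $E_\infty\succ-I$. ∎

The next theorem describes the limits. Its final step, pulling a local null set back to the initial data, follows the scheme used in [15] for the avoidance of saddle points.

**Theorem 3.6** Let Assumption H hold, and let $S$ be a Borel set of symmetric matrices. Let $X(S)$ be the set of initial pairs $(x_1,B_1)$ for which $E_\infty\in S$.

1) If $S\cap\mathcal K$ has positive surface measure, then $X(S)$ contains a set of positive Lebesgue measure.

2) Suppose also that $\nabla^4f(x)\ne0$ for almost every $x$. If $S\cap\mathcal K$ has surface measure zero, then $X(S)$ is null. In particular, for almost every initial pair,

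$$\|E_\infty\|<|1-1/\rho|,\qquad \operatorname{rank}E_\infty=n-1.$$

Proof: Write $x=\tau v$ with $\tau\in R$ and $\|v\|=1$. For a unit step, $\delta=\tau\hat\delta$, where

$$\hat\delta=-\rho^{-1}(I+E)\int_0^1G(t\tau v)v\,dt .$$

This is a $C^2$ function of $(\tau,v,E)$, also at $\tau=0$. The same is true of $y/\tau$ and, by (2.2), of $Q/\tau^2$. By homogeneity it is true of $E_+$. Put

$$\tau_+=\operatorname{sgn}(\kappa)\,\tau\|v+\hat\delta\|,\qquad v_+=\operatorname{sgn}(\kappa)\,\frac{v+\hat\delta}{\|v+\hat\delta\|}.$$

We obtain a $C^2$ map $\mathcal T:(\tau,v,E)\mapsto(\tau_+,v_+,E_+)$ near the set

$$\mathcal F=\{(0,v,E):\ Ev=0,\ E\succ-I\}.$$

On $\mathcal F$ we have $v+\hat\delta=\kappa v$ and $E_+=E$, so every point of $\mathcal F$ is fixed. By Lemma 3.1, $\mathcal T$ agrees with algorithm (**I**) near each point of $\mathcal F$ whenever $\tau\ne0$. We restrict $\mathcal T$ to such neighbourhoods.

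The map $w=(\tau,z)$, with $z=Ev$, is a submersion with zero set $\mathcal F$. Near a point $(0,v^0,E^0)\in\mathcal F$, complete it to smooth coordinates $(a,w)$ centred at that point. By (3.1)–(3.3), at $a=0$ we have

$$\tau_+=\kappa\tau+O(\|w\|^2),\qquad z_+=-\kappa^{-1}E^0z+O(|\tau|+\|z\|^2).$$

Thus Lemma 3.4 applies with

$$L=\begin{pmatrix}\kappa&0\\ *&-\kappa^{-1}E^0\end{pmatrix}.$$

The spectral radius of $L$ is less than 1 exactly when $\|E^0\|<r$.

Let $\tilde S=\{(0,v,E)\in\mathcal F:E\in S,\ \|E\|<r\}$. The points of $\mathcal F$ with $\operatorname{rank}E<n-1$ form a null subset, as one sees by fixing $v$. On the rest of $\mathcal F$, the projection to $E$ is a two-to-one local diffeomorphism onto the matrices $E\succ-I$ of rank $n-1$. Hence $\tilde S$ is null in $\mathcal F$ exactly when $S\cap\mathcal K$ is null in $\mathcal K$.

1) Choose a point of $\tilde S$ in every neighbourhood of which $\tilde S$ has positive measure. Lemma 3.4(2) gives a set of positive measure of triples $(\tau,v,E)$ whose orbits converge to points of $\tilde S$. Those with $\tau\ne0$ represent runs of (**I**). Since $(\tau,v)\mapsto\tau v$ is a local diffeomorphism for $\tau\neq0$, the assertion follows.

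2) For each rational $\vartheta\in(0,1)$, cover $\mathcal F\cap\{\|E\|\ge r\}$ by countably many of the sets $\{\|a\|<\epsilon,\ w=0\}$ from Lemma 3.4(1), and collect the corresponding null sets. Cover $\mathcal F\cap\{\|E\|<r\}$ by countably many open neighbourhoods from Lemma 3.4(2), and collect the null sets $\pi^{-1}(\tilde S)$. Let $Z$ be the image of all these sets in the space of pairs $(x,A)$, together with $\{x=0\}$. Then $Z$ is null.

Every finite run visits $Z$. For an infinite run put $\tau_k=\operatorname{sgn}(\kappa)^k\|x_k\|$ and $v_k=x_k/\tau_k$. By Theorem 3.5, $(\tau_k,v_k,E_k)$ converges to a point of $\mathcal F$ and eventually follows $\mathcal T$. Also $\|w_k\|\le C\vartheta^k$ for some rational $\vartheta<1$.

If $\|E_\infty\|\ge r$, a tail of this orbit satisfies the inequalities of Lemma 3.4(1) in one of the chosen charts. If $\|E_\infty\|<r$ and $E_\infty\in S$, the orbit enters one of the sets $\pi^{-1}(\tilde S)$. So every run starting in $X(S)$ visits $Z$, and $X(S)$ is null by Lemma 3.3. The last assertion is the case where $S$ is the complement of $\mathcal K$. ∎

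The hypothesis of part 2) holds for every nonquadratic analytic $f$ satisfying Assumption H, because a convex polynomial of degree at most three on $R^n$ is quadratic. For quadratics we can decide the bound for every start.

**Theorem 3.7** Let Assumption H hold and let $f$ be quadratic. Then $\|E_\infty\|\ge r$ if and only if there are $w\ne0$ and $\mu$ such that

$$\rho H_1G_*w=(1+\mu)w,\qquad |\mu|\ge r,\qquad g_1^Tw=0. \tag{3.14}$$

In particular, $\|E_\infty\|<r$ for almost every initial pair.

Proof: In our coordinates, (3.14) says that $E_1w=\mu w$, $|\mu|\ge r$ and $w\perp x_1$. We first claim that, for $\mu\ne0$,

$$E_kw=\mu w,\ w\perp x_k\quad\Longleftrightarrow\quad E_{k+1}w=\mu w,\ w\perp x_{k+1}. \tag{3.15}$$

The left side gives $w\perp\delta_k$ because $\delta_k$ is parallel to $(I+E_k)x_k$. The right side gives $w\perp\delta_k$ because $E_{k+1}\delta_k=0$. In both cases $w$ is orthogonal to $\delta_k$, $x_k$ and $x_{k+1}$. The symmetric matrix $A_{k+1}-A_k$ has range in the span of $\delta_k$ and $x_k$, so it annihilates $w$. This proves (3.15).

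Sufficiency follows at once. So does necessity for a finite run, whose last iterate is 0.

Now let the run be infinite, with $\|E_\infty\|\ge r$, and use the notation from the proof of Theorem 3.5. Then $\Pi_k\ne0$, and the remainders of Lemma 3.1 vanish. By (2.4) and (3.1),

$$\|(E_{k+1}-E_k)\Pi_k\|\le C\|\Pi_ku_k\|\le Cc_k.$$

The matrix $N=(I-\Pi_{k+1})\Pi_k$ satisfies

$$(\nu-\nu^2)r\|N\|\le\|NE_k-E_{k+1}N\|\le\|(E_{k+1}-E_k)\Pi_k\|.$$

The two projectors have equal rank, so $\|\Pi_{k+1}-\Pi_k\|=\|N\|\le Cc_k$. The first inequality in (3.13) now has no additive term, and it gives

$$c_{k+1}\ge(1-C\sigma_k)(1-Cb_k)\,c_k .$$

Both $\sigma_k$ and $b_k$ are summable, while $c_k\to0$. Hence $c_k=0$, that is, $\Pi_kx_k=0$, for large $k$. By (F), the eigenvalues selected by $\Pi_k$ have modulus at least $r$. Take an eigenvector for one of them and apply (3.15) backwards to get (3.14).

Finally, for almost every initial pair $E_1$ has simple eigenvalues and $x_1$ is orthogonal to none of its eigenvectors. ∎

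Theorems 3.6(2) and 3.7 together give $\|E_\infty\|<r$ almost everywhere for every analytic $f$ satisfying Assumption H. Theorem 3.6(1), applied to $S=\{r'<\|E\|<r\}$, shows that no $r'<r$ can replace $r$ for any such $f$.

## 4 Examples

The following examples are exact and use no machine computation.

**Example 4.1** Tables 1 and 2 of [1] use $(\theta_1,\theta_2,\theta_3)=(0.9,0.5,0.6)$, $\Phi=1/2$, $\alpha=1/4$ and $\beta=2/3$. Here $\kappa=2/7$, and parts 2) and 3) of Assumption H hold. Let the other parts hold too, with $f$ analytic and nonquadratic.

Every infinite run then converges with ratio exactly $2/7$. For almost every start, exactly one eigenvalue of $(\lim H_k)G_*$ equals $5/7$, and all of them lie in $(25/49,\,45/49)$. Neither endpoint can be improved. The Rosenbrock function used in [1] is not convex, so we make no claim about those particular runs.

**Example 4.2** Take $\theta_2=\theta_3=0$ and $\theta_1=1/\eta$, with $1-\beta<\eta<1$. Then $A_k=\eta B_k$ are the matrices of the ordinary Broyden class, and of BFGS when $\Phi=0$, run with first trial step $\eta$. Under Assumption H, for analytic $f$ and almost every start,

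$$\eta\,G_*^{-1}\prec\lim_{k\to\infty}A_k^{-1}\prec(2-\eta)\,G_*^{-1}.$$

Both constants are sharp. For instance, the step $0.99$ recovers the whole inverse Hessian to within one percent.

**Example 4.3** The restriction on $\Phi$ in Theorem 3.5 cannot simply be dropped. Let $f(x)=\|x\|^2/2$ on $R^2$, $0<\kappa<\beta$ and $\Phi>1/\kappa$. We construct a run in which $x_k$ converges linearly and $B_k$, $H_k$ are bounded, but the matrices do not converge.

Let $E=\mu ww^T$, where $(e,w)$ is a positively oriented orthonormal basis. Let the step be parallel to $u=e\cos\phi+w\sin\phi$, so that $x$ is parallel to $Au$. For $\mu$ near $-\kappa$ and small $\phi$, we have $q=1+O(\phi^2)$, and the unit step is accepted. The proof of Lemma 3.1(1) does not involve $\Phi$.

By (2.4), $E_+$ has the same form in the basis rotated through $\phi$. Since $x_+$ is parallel to $Au-u/\rho$, we obtain

$$\mu_+=\mu\cos^2\phi\,(1-\chi\mu\sin^2\phi),\qquad \tan\phi_+=-\frac{(1+\mu_+)\,\mu\sin\phi\cos\phi}{(1+\mu)(q-1/\rho)}.$$

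As $\chi=\Phi+O(\phi^2)$, this gives

$$\mu_+=\mu-\mu(1+\Phi\mu)\phi^2+O(\phi^4),\qquad \phi_+=-(\mu/\kappa)\phi+O(\phi^3).$$

Substitute $\mu=-\kappa(1-a)$ and $\phi=\xi a/\sqrt{\Phi\kappa-1}$. Uniformly for $1/4\le\xi\le4$ and small $a>0$,

$$a_+=a-\xi^2a^2+O(a^3),\qquad \xi_+=\xi\big[1+(\xi^2-1)a+O(a^2)\big].$$

Fix a small $a_1>0$ and vary $\xi_1$ in $[1/2,2]$. While $\xi_k$ stays in this interval, $a_k$ is positive and decreasing. We have $\xi_+<\xi$ at $\xi=1/2$ and $\xi_+>\xi$ at $\xi=2$. Hence the values of $\xi_1$ whose orbits first leave the interval downwards, and those whose orbits first leave it upwards, form two disjoint, nonempty, relatively open sets. By connectedness, some orbit never leaves.

On this orbit $1/a_{k+1}-1/a_k\asymp1$, so $a_k\asymp\phi_k\asymp1/k$. Therefore $\mu_k\to-\kappa$ and $\|x_{k+1}\|/\|x_k\|\to\kappa$. The eigenvectors turn through positive angles that tend to zero and have infinite sum. Consequently every matrix $-\kappa ww^T$ with $\|w\|=1$ is a cluster point of $E_k$.
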